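\documentclass[conference]{IEEEtran}
\usepackage{amssymb}
\usepackage{amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title{How far the nesting of optimal pruning calendars can fail in the control of anthracnose}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how the optimal pruning calendar in the anthracnose model of Fotsa Mbogne and Thron depends on the unit price of pruning. The price is constant in time and space, and the chemical control is fixed. Simulations with observation threshold zero had produced nested calendars, and it was left open whether this is a general fact. We show that at threshold zero the sequences of calendars that can occur along increasing prices are exactly the decreasing chains. In contrast, for each threshold in $(0,1)$, \emph{every} finite sequence of calendars occurs in the space-dependent model on the unit cube, for suitable piecewise constant data and small constant diffusion. For each rational threshold in $(0,1)$, the same construction shows that finding an optimal calendar is NP-hard. The spatially-averaged model lies between these extremes. With $n$ dates it reduces to a shortest path problem of polynomial size, and its calendar changes at most $n^{O(\log n)}$ times. For each threshold in $(0,1)$ and infinitely many $n$, it can have $n^{\Omega(\log n)}$ different calendars, even with equally spaced dates and an inhibition pressure arbitrarily close to a constant.
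\end{abstract}

\section{Introduction}

Anthracnose of coffee is managed by spraying fungicides and by removing infected twigs and berries. A reaction-diffusion model for the first method was given in \cite{fotsa}. Fotsa Mbogne and Thron \cite{FT} added the second in the form of pulses. A pulse may be applied on a scheduled date, provided that the infection has reached an observation threshold $\sigma^*$. Thresholds for intervention also appear in other plant disease models, for instance in \cite{ZXS}.

For $\sigma^*=0$, the paper \cite{FT} computes an optimal pulse strategy by one backward solution of an adjoint equation. In its simulations (Section VI-B there), raising the price of pruning only ever deletes dates from the optimal calendar. The authors point out that they have no general proof of this nesting, and we know of no later work on the question. The present paper determines how far the nesting and the algorithm extend. With a constant price and a fixed chemical control, there are three cases.

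\begin{itemize}
\item If $\sigma^*=0$, the calendars are nested, and they obey no other restriction (Theorem~\ref{thm:zero}).
\item If $0<\sigma^*<1$, the averaged model is still solved in polynomially many operations. However, the $n+1$ calendars allowed by nesting can become $n^{\Omega(\log n)}$, for infinitely many $n$ and nearly constant pressure. The order of the exponent is optimal (Proposition~\ref{prop:upper} and Theorem~\ref{thm:avg}).
\item If $0<\sigma^*<1$, the space-dependent model obeys no restriction at all: any finite sequence of calendars occurs for suitable data with weak diffusion. For rational $\sigma^*$, finding an optimal calendar is NP-hard (Theorem~\ref{thm:main}).
\end{itemize}

The closest mathematical work is in parametric optimization. Gusfield \cite{Gus} bounded the number of breakpoints of a parametric shortest path problem on $\nu$ vertices by $\nu^{O(\log\nu)}$. Carstensen \cite{CarT} and Mulmuley and Shah \cite{MS} gave lower bounds of the form $\nu^{\Omega(\log\nu)}$, and Gajjar and Radhakrishnan \cite{GR} extended them to planar graphs. Exponentially many breakpoints were found for parametric $0$--$1$ programs in \cite{Car}. In those problems the coefficients can be chosen freely. Here they must all be generated by one disease equation and one uniform price. Our main tools, Propositions~\ref{prop:grid} and~\ref{prop:slabs}, show that the threshold makes this possible.

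The paper is arranged as follows. Section~\ref{sec:model} recalls the model and defines calendars. Section~\ref{sec:well} shows that optimal strategies exist. Section~\ref{sec:zero} treats threshold zero. Section~\ref{sec:pos} treats positive thresholds, first for the averaged model and then for the space-dependent model. Section~\ref{sec:disc} discusses the scope of the results.

\section{System model}\label{sec:model}

Fix dates $0=t_0<t_1<\dots<t_n<t_{n+1}=T$, and write $[n]=\{1,\dots,n\}$. The inhibition rate $\theta$ of \cite{FT} is left continuous in time and satisfies
\begin{align}
&\partial_t\theta=\alpha-\beta\theta+\operatorname{div}(A\nabla\theta),\quad t\neq t_k,\label{eq:state}\\
&\theta(t_k^+,x)=v_k(x)\theta(t_k,x),\quad 0\le k\le n,
\end{align}
in $\Omega\subset\mathbb R^3$, with no flux through $\partial\Omega$ and $\theta(0)=\rho$. Here $\alpha$ is the inhibition pressure and $\beta=\alpha/(1-\sigma u)$. As in \cite[Section IV]{FT}, the chemical control $u$ is a given function. We assume the following.

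\textbf{(H1):} $\Omega$ is a bounded Lipschitz domain, and $A(t,x)$ is bounded, symmetric and uniformly positive definite.

\textbf{(H2):} $\alpha$ is bounded, and $\operatorname{ess\,inf}_x\alpha(t,x)>0$ for almost every $t$.

\textbf{(H3):} $0\le\sigma<1$, and $u$ and $\rho$ take values in $[0,1]$.

A \emph{strategy} consists of measurable functions $v_k:\Omega\to[0,1]$. It removes the amount $r_k=(1-v_k)\theta(t_k)$ on date $k$, and its \emph{calendar} is
\[
S=\{k\in[n]: r_k\neq0\text{ in }L^2(\Omega)\}.
\]
It is \emph{admissible} if
\begin{equation}\label{eq:thr}
\|\theta(t_k)\|_{L^2(\Omega)}\ge\sigma^*|\Omega|\quad\text{for all }k\in S.
\end{equation}
Given a price $c>0$ and a constant harvest cost $C_f\ge0$, we minimize over admissible strategies
\begin{equation}\label{eq:cost}
J=\int_0^T\!\!\int_\Omega\theta+c\sum_{k=0}^n\int_\Omega r_k+C_f\int_\Omega\theta(T).
\end{equation}
This is the pulse problem of \cite{FT} with all unit costs equal to $c$, as in the simulations there. As in the cost functional of \cite{FT}, a pulse at $t_0$ is always allowed. In our examples with $\sigma^*>0$ the initial state meets the threshold in any case.

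The \emph{averaged model} is the scalar version. Its state satisfies $\Theta'=\alpha-\beta\Theta$, its threshold condition is $\Theta(t_k)\ge\sigma^*$, and the integrals over $\Omega$ are omitted.

An \emph{instance} is a choice of all the data except $c$. We say that a sequence $S_1,\dots,S_N$ of subsets of $[n]$ \emph{occurs} in an instance if there are prices $c_1<\dots<c_N$ such that every optimal strategy at price $c_j$ has calendar $S_j$. Thus a sequence cannot occur merely through the breaking of ties. The elements of a calendar are written $k_1<\dots<k_h$, and we put $k_0=0$.

\section{Well-posedness of the control problem}\label{sec:well}

The statements of this section apply to both models. Let $\theta^\circ$ and $J^\circ$ be the state and the cost without pulses. By comparison, $0\le\theta\le\theta^\circ\le1$. Comparison with a spatially constant subsolution, together with (H2), gives $\theta(t_k)>0$ almost everywhere for $k\ge1$.

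Let $p$ solve the adjoint problem
\begin{equation}\label{eq:adj}
-\partial_tp=1-\beta p+\operatorname{div}(A\nabla p),\qquad p(T)=C_f,
\end{equation}
with no flux through $\partial\Omega$. Between dates,
\begin{equation}\label{eq:dual}
\frac{d}{dt}\int_\Omega p\theta=\int_\Omega\alpha p-\int_\Omega\theta .
\end{equation}
Integrating in time gives $J=J^\circ-\Gamma$, where the \emph{gain} is
\begin{equation}\label{eq:gain}
\Gamma=\sum_{k=0}^n\int_\Omega(p(t_k)-c)\,r_k .
\end{equation}

\begin{proposition}
An optimal strategy exists for every $c>0$ and $\sigma^*\ge0$.
\end{proposition}

\begin{IEEEproof}
Take a minimizing sequence along which the calendar is fixed and each $r_k$ converges weakly in $L^2$. The state $\theta(t_k)$ is an affine function of $r_0,\dots,r_{k-1}$. Its linear part consists of parabolic evolution operators over positive times, which are compact on $L^2$. Hence $\theta(t_k)$ converges strongly. The constraints $0\le r_k\le\theta(t_k)$ and (\ref{eq:thr}) pass to the limit, and the calendar can only shrink. The gain (\ref{eq:gain}) converges as well.
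\end{IEEEproof}

\section{Optimal calendars with threshold zero}\label{sec:zero}

Let $p^c$ solve (\ref{eq:adj}) between dates, with the jumps
\[
p^c(t_k)=\min\{c,p^c(t_k^+)\}.
\]
This is the backward recursion of \cite{FT}. Nesting follows by applying the comparison principle to $p^c/c$.

\begin{theorem}\label{thm:zero}
Let $\sigma^*=0$. In either model, a sequence $S_1,\dots,S_N$ occurs in some instance if and only if $S_1\supseteq\dots\supseteq S_N$. In particular it has at most $n+1$ distinct terms.
\end{theorem}

\begin{IEEEproof}
Integrate (\ref{eq:dual}) with $p^c$ in place of $p$. Up to a term independent of the strategy, $J$ equals
\[
\sum_{k=0}^n\int_\Omega\big[(p^c(t_k^+)-c)_+\theta(t_k^+)+(c-p^c(t_k^+))_+r_k\big].
\]
All terms are nonnegative. They all vanish if $v_k=0$ on $\{p^c(t_k^+)>c\}$ and $v_k=1$ elsewhere. So a strategy is optimal exactly when they all vanish.

Let $c<c'$ and $d=p^c/c-p^{c'}/c'$. Between dates, $d$ solves the adjoint equation with the source $1$ replaced by $1/c-1/c'>0$, and $d(T)\ge0$. At a date, both quotients are transformed by the nondecreasing map $\min\{1,\cdot\}$. Backward induction gives $d(t_k^+)>0$ almost everywhere, for every $k$.

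Consider the set where an optimal strategy at price $c'$ has $r_k>0$, with $k\ge1$. Almost everywhere on it $p^{c'}(t_k^+)\ge c'$, and so $p^c(t_k^+)>c$. Every optimal strategy at price $c$ therefore has $r_k=\theta(t_k)>0$ there. This proves nesting of the calendars, and also of the pruned regions.

Conversely, let a decreasing chain be given. Put $q_k=\frac12+\#\{j:k\in S_j\}$ for $0\le k\le n$. Take $u=0$, $C_f=0$, $t_k=k\ell$, and $\alpha=1/q_k$ on $(t_k,t_{k+1})$. Then
\[
p^c(t_k^+)=q_k+(p^c(t_{k+1})-q_k)e^{-\ell/q_k},
\]
with $0\le p^c(t_{k+1})\le c$. For large $\ell$ we have $|p^c(t_k^+)-q_k|<\frac12$ for all $c\le N$. At the price $c=j$ it follows that $p^c(t_k^+)>c$ for $k\in S_j$, and $p^c(t_k^+)<c$ otherwise.
\end{IEEEproof}

By comparison, $p^c$ is also nondecreasing in $C_f$. The sets $\{p^c(t_k^+)>c\}$ therefore grow with the harvest cost, which explains the second nesting observed in \cite{FT}.

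\section{Optimal calendars with a positive threshold}\label{sec:pos}

Throughout this section $s=\sigma^*\in(0,1)$ is fixed.

\subsection{Averaged model with general data}

We use Gusfield's bound \cite{Gus} (see also \cite[Section 1]{GR}). Suppose that the arc lengths of an acyclic digraph on $\nu$ vertices are affine in a real parameter. Then the shortest distance between two given vertices is piecewise affine in that parameter, with at most $\nu^{\log_2\nu+O(1)}$ pieces.

\begin{proposition}\label{prop:upper}
In the averaged model, an optimal strategy is given by a shortest path in an acyclic digraph with $O(n^2)$ vertices and $O(n^3)$ arcs. If $S_1,\dots,S_N$ occurs and $n\ge2$, then $S_j\ne S_{j+1}$ for at most $n^{O(\log n)}$ indices $j$.
\end{proposition}

\begin{IEEEproof}
Let $\mathcal T$ consist of the solutions of $y'=\alpha-\beta y$ on $[0,T]$ that satisfy $y(0)=\rho$, or $y(t_k)=0$ for some $0\le k\le n$, or $y(t_k)=s$ for some $k\in[n]$. There are at most $2n+2$ of them. We claim that some optimal state follows a member of $\mathcal T$ between any two consecutive dates.

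Take an optimal strategy with the fewest nonzero pulses. Let one of them be at $t_i$, and let the next, if there is one, be at $t_j$. Suppose that $\Theta(t_i^+)>0$, and that $\Theta(t_j)>s$ if $j$ exists. Then $\Theta(t_i^+)$ can be varied in both directions, with $\Theta(t_j^+)$ held fixed. The cost is affine in this variation, so by optimality it is constant. Lower $\Theta(t_i^+)$ until it is $0$ or $\Theta(t_j)=s$. By minimality, the pulse at $t_j$ does not vanish on the way. The rest of the trajectory is unchanged, so we may do this for each pulse in turn. This proves the claim.

Take vertices $(k,y)$ with $-1\le k\le n$ and $y\in\mathcal T$. Join $(k-1,y)$ to $(k,z)$ if $z=y$, or if the jump from $y(t_k)$ to $z(t_k)$ is an admissible pulse. Give this arc the length
\[
c\,(y(t_k)-z(t_k))+\int_{t_k}^{t_{k+1}}z .
\]
Join $(n,y)$ to a sink by an arc of length $C_fy(T)$. The source is the vertex $(-1,y)$ with $y(0)=\rho$. Paths from source to sink are admissible strategies, and by the claim the shortest ones are optimal.

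By Gusfield's bound, the price axis is covered by $n^{O(\log n)}$ intervals, on each of which a single strategy is optimal. If $c_j$ and $c_{j+1}$ lie in the same interval, then $S_j$ and $S_{j+1}$ both equal the calendar of that strategy.
\end{IEEEproof}

\subsection{Averaged model with nearly constant pressure}

Take $u=0$, $\rho=1$, $t_k=k$ and $T=n+1$. Put $L=-\log(1-s)$, $a(t)=\int_0^t\alpha$, $a_k=a(k)$, and
\[
P_k=\int_k^Te^{-a(t)}dt+C_fe^{-a(T)},\qquad w_k=P_k-ce^{-a_k}.
\]
For $i<j$ let $R_{ij}=\min\{e^{a_i},e^{a_j-L}\}$.

\begin{lemma}\label{lem:G}
Suppose that $w_0>\dots>w_n>0$. The largest gain of an admissible strategy with calendar $S$ is
\begin{equation}\label{eq:G}
G(S)=\sum_{l=0}^{h-1}(w_{k_l}-w_{k_{l+1}})R_{k_lk_{l+1}}+w_{k_h}e^{a_{k_h}},
\end{equation}
and exactly one such strategy attains it.
\end{lemma}

\begin{IEEEproof}
The quantity $(1-\Theta)e^{a}$ is constant between dates. Let $R_k$ be its value after date $k$, with $R_{-1}=0$. A pulse chooses $R_k\in[R_{k-1},e^{a_k}]$, and the threshold condition is $R_{k-1}\le e^{a_k-L}$. Substitution in (\ref{eq:cost}) gives $\Gamma=\sum_kw_k(R_k-R_{k-1})$. For calendar $S$ this is
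\[
\sum_{l=0}^{h-1}(w_{k_l}-w_{k_{l+1}})R_{k_l}+w_{k_h}R_{k_h}.
\]
All coefficients are positive, and we have $R_{k_l}\le R_{k_lk_{l+1}}$ and $R_{k_h}\le e^{a_{k_h}}$. These upper bounds increase strictly with $l$. So they define an admissible strategy whose calendar is exactly $S$.
\end{IEEEproof}

The term of (\ref{eq:G}) belonging to consecutive dates $i<j$ is
\begin{equation}\label{eq:arc}
(P_i-P_j)R_{ij}-c\,g(a_j-a_i),
\end{equation}
where
\[
g(\Delta)=\begin{cases}e^{-L}(e^\Delta-1),&\Delta\le L,\\ 1-e^{-\Delta},&\Delta\ge L.\end{cases}
\]

We shall choose a constant pressure for which two different waiting times are equally good. The optimal calendars are then lattice paths, and a small change of the pressure can give these paths arbitrary weights.

A \emph{lattice path} goes from $(0,0)$ to $(D,D)$ by unit steps to the right or upwards. Put $Q=D+1$ and $n=D(2Q+1)$. Assign to the point $(x,y)\in\{0,\dots,D\}^2$ the date $xQ+y(Q+1)$. Since $Q>D$, different points have different dates. Let $S_\gamma\subseteq[n]$ be the set of nonzero dates on the path $\gamma$.

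\begin{proposition}\label{prop:grid}
Give the arcs of the lattice weights that are affine in $\lambda$. Suppose that $\gamma_1,\dots,\gamma_N$ are the unique heaviest paths at $\lambda_1<\dots<\lambda_N$. There is $\bar\alpha>0$, depending only on $s$ and $D$, such that $S_{\gamma_1},\dots,S_{\gamma_N}$ occurs with $C_f=1/\bar\alpha$ for polynomial pressures $\alpha$ arbitrarily close to $\bar\alpha$ in the uniform norm on $[0,T]$.
\end{proposition}

\begin{IEEEproof}
\emph{Constant pressure.} The ratio $g(\Delta)/\Delta$ increases strictly on $(0,L]$ and decreases strictly on $[L,\infty)$. By the intermediate value theorem there is $\bar\alpha$ with
\[
Q\bar\alpha<L<(Q+1)\bar\alpha,\qquad
\frac{g(Q\bar\alpha)}{Q}=\frac{g((Q+1)\bar\alpha)}{Q+1}.
\]
Among positive integers $d$, the ratio $g(d\bar\alpha)/d$ is then largest exactly at $Q$ and $Q+1$. After an increasing affine change of $\lambda$, we may assume that all $\lambda_j$ lie in $(0,1/\bar\alpha)$. We identify $\lambda$ with the price $c$.

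For $\alpha=\bar\alpha$ we have $w_k=(1/\bar\alpha-c)e^{-k\bar\alpha}$. Lemma~\ref{lem:G} applies and gives
\[
G(S)=\Big(\frac1{\bar\alpha}-c\Big)\Big(1+\sum_{l=0}^{h-1}g\big((k_{l+1}-k_l)\bar\alpha\big)\Big).
\]
This is maximal exactly when $k_h=n$ and every gap is $Q$ or $Q+1$. The only solution of $xQ+y(Q+1)=n$ in nonnegative integers is $x=y=D$. So the maximizers are exactly the calendars $S_\gamma$.

\emph{Perturbation.} Let $a(t)=\bar\alpha t+\phi(t)$, with $\phi(0)=0$ and $\phi$ small. Then $R_{ij}=e^{a_j-L}$ on horizontal arcs and $R_{ij}=e^{a_i}$ on vertical arcs. Hence (\ref{eq:arc}) is smooth in $a_i,a_j,P_i,P_j$ on every arc.

Label each unit square by the date $j$ of its upper right corner. Sum (\ref{eq:arc}) over its bottom and right sides, subtract the sum over its left and top sides, and call the result $F_j-cM_j$. The quantities $F_j$ and $M_j$ vanish at $\phi=0$. They involve only the variables $a_i,P_i$ with $i\le j$, and $M_j$ involves no $P_i$. At $\phi=0$,
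\begin{align*}
\partial M_j/\partial a_j&=e^{-(Q+1)\bar\alpha}-e^{Q\bar\alpha-L}<0,\\
\partial F_j/\partial P_j&=e^{j\bar\alpha}\big(e^{-L}-e^{-(Q+1)\bar\alpha}\big)>0.
\end{align*}
So the Jacobian of $(M_j,F_j)_j$ with respect to $(a_j,P_j)_j$, where $j$ runs over the $D^2$ labels, is triangular and invertible.

The derivatives of $a_k$ and $P_k$ with respect to $\phi$, for $k\in[n]$, are the functionals
\[
\phi(k),\qquad-\int_k^Te^{-\bar\alpha t}\phi(t)\,dt-C_fe^{-\bar\alpha T}\phi(T).
\]
Together with the derivative of $P_0$, given by the same formula, they are linearly independent measures on $(0,T]$. Indeed, the densities are independent, and so are the point masses at $1,\dots,n$. By the Weierstrass theorem they remain independent on polynomials vanishing at $0$. Hence $\phi\mapsto(M_j,F_j)_j$ has an invertible derivative at $0$ on some $2D^2$-dimensional space of such polynomials.

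Now apply the inverse function theorem. For small $\eta>0$ there is $\phi=O(\eta)$ in this space such that every $F_j-cM_j$ equals $\eta$ times the corresponding difference of the given weights, identically in $c$. Any two lattice paths are connected by flips across unit squares. Therefore $G(S_\gamma)$ is $\eta$ times the weight of $\gamma$, plus a term independent of $\gamma$.

For small $\eta$, the strict inequalities that hold at $\phi=0$ persist at the $N$ prices. That is, $\alpha>0$, the hypothesis of Lemma~\ref{lem:G} holds, and every $S_\gamma$ is better than every calendar not of this form. So $S_{\gamma_j}$ is the unique maximizer of $G$ at $c=\lambda_j$.
\end{IEEEproof}

Already $D=1$ refutes nesting: with five dates, the sequence $\{2,5\},\{3,5\}$ occurs. To obtain many calendars we need a version of the planar lower bound of \cite{GR} for monotone lattice paths. We include a proof for completeness. The idea of joining a system to its mirror image, and of using quadratic links, comes from \cite{CarT,MS,GR}.

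\begin{lemma}\label{lem:paths}
For $m\ge1$ and $D=m(4^m-1)$ there are affine arc weights for which at least $2^{m^2}$ lattice paths are each the unique heaviest path at some $\lambda$.
\end{lemma}

\begin{IEEEproof}
Let $B=2^m$ and $Z=m(B-1)$, so that $D=(B+1)Z$. For $j=0,\dots,m$ we construct three objects. The first is a function on the box $\{0,\dots,Z\}^{2^j}$ of the form
\begin{equation}\label{eq:H}
H_j(x;\lambda)=\sum_i\varphi_i(x_i;\lambda)-\sum_i\mu_i(x_{i+1}-x_i)^2,
\end{equation}
with $\varphi_i$ affine in $\lambda$ and $\mu_i>0$. The second is a linear form $\Lambda_j(x)=\sum\kappa_ix_i$ with $\sum\kappa_i=0$. The third is a set of $B^j$ integer vectors $\xi$, called patterns, with $\xi_1=0$ and entries in $[0,j(B-1)]$. We require that for $\lambda$ in an open neighbourhood of $\Lambda_j(\xi)$, the maximizers of $H_j$ are exactly the translates $\xi+z\mathbf1$ that lie in the box.

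Start with $H_0=0$, $\Lambda_0=0$ and $\xi=(0)$. For the inductive step, write $x$ as a vector $y$ followed by the reversal of a vector $y'$. Let $e=y'_{2^j}-y_{2^j}$ be the middle increment, and let $U(y)=\sum\kappa_iy_i^2$. Define
\begin{align*}
H_{j+1}&=H_j(y;\lambda)+H_j(y';\lambda)\\
&\quad+\varepsilon\big[2\lambda e-U(y')+U(y)-\eta e^2\big],\\
\Lambda_{j+1}&=\Lambda_j(y)+\eta e.
\end{align*}
These have the required form. Choose $\eta>0$ so that, for each pattern $\xi$, the points $\Lambda_j(\xi)+\eta e_0$ with $e_0=0,\dots,B-1$ lie in its neighbourhood. Then choose $\varepsilon>0$ so small that, near these points, every maximizer has both $y$ and $y'$ equal to translates of $\xi$.

For such vectors $U(y')-U(y)=2e\Lambda_j(\xi)$, so the bracket equals $2e(\lambda-\Lambda_j(\xi))-\eta e^2$. Near $\lambda=\Lambda_j(\xi)+\eta e_0$, its only integer maximizer is $e=e_0$. The new patterns are therefore $\xi$ followed by the reversal of $\xi+e_0\mathbf1$. This completes the induction. Subtracting $x_1$ from $H_m$ makes each pattern $\xi$ the unique maximizer at $\lambda=\Lambda_m(\xi)$.

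We now pass to the lattice. Put $x_0=x_{B+1}=0$ and $\mu_0=\mu_B=1$, and adjust $\varphi_1$ and $\varphi_B$ so that (\ref{eq:H}) is unchanged. Cut a path into blocks $0,\dots,B$ of $2Z$ steps each, and write its height after $2Zi$ steps as $iZ+x_i$. Give horizontal steps weight $0$. Give a vertical step in place $l$ of block $i$ the weight $-\mu_i(2l-2Z-1)$.

Block $i$ has $Z+x_{i+1}-x_i$ vertical steps. Their unique best position is at the start of the block, where their total weight is $\mu_iZ^2-\mu_i(x_{i+1}-x_i)^2$. Finally, for $1\le i\le B$, add $\varphi_i(x_i;\lambda)$ to the weight of step number $2Zi$ if $0\le x_i\le Z$, and add a very negative constant otherwise. Each of the $B^m$ patterns now gives a unique heaviest path.
\end{IEEEproof}

\begin{theorem}\label{thm:avg}
Let $0<\sigma^*<1$. For infinitely many $n$, a sequence of $n^{\Omega(\log n)}$ distinct calendars occurs in the averaged model. One can take $u=0$, equally spaced dates, and a polynomial pressure arbitrarily close to a positive constant.
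\end{theorem}

\begin{IEEEproof}
Apply Proposition~\ref{prop:grid} to Lemma~\ref{lem:paths}. This gives $2^{m^2}$ calendars, with $\log_2n=4m+O(\log m)$.
\end{IEEEproof}

In these examples, each of the $D$ pulses that begin a horizontal arc has $0<v_i<1$, because $R_{ij}<e^{a_i}$. So the existence of an optimal strategy with values in $\{0,1\}$, stated in \cite[Proposition 7]{FT}, does not hold in general for $\sigma^*>0$.

\subsection{Space-dependent model}

A \emph{slab instance} has $\Omega=(0,1)^3$, $u=0$, equally spaced dates, and $A=\delta I$ with a constant $\delta>0$. In addition, $\Omega$ is cut into finitely many slabs by planes orthogonal to the first axis. On each slab, $\rho$ is constant and $\alpha$ is a positive constant between consecutive dates.

For each nonempty $X\subseteq[n]$, let $f_X$ be a continuous, nondecreasing, piecewise affine function on $[0,1]$ with $f_X(0)=0$. Define
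\begin{equation}\label{eq:Phi}
\Phi(S,\lambda)=\sum_{X:\,X\cap S\ne\emptyset}f_X(\lambda)-\lambda|S|.
\end{equation}
Let $\nu$ be the total number of nonconstant pieces of the functions $f_X$, and let $\bar m$ be their largest slope.

\begin{proposition}\label{prop:slabs}
There is $K$, bounded for fixed $s$ by a polynomial in $n+\nu+\bar m$, with the following property. For $0<\varepsilon<1/K$ there is a slab instance with $O(n^2+\nu)$ slabs such that, for every $\lambda\in[0,1]$, the calendar $S$ of any optimal strategy at price $c=C_f-\lambda$ satisfies
\[
\Phi(S,\lambda)\ge\max_{S'\subseteq[n]}\Phi(S',\lambda)-K\varepsilon .
\]
\end{proposition}

The construction rests on the fact that the gain is linear in the removed amounts, while the threshold measures $\int\theta^2$. Lightly infected slabs $W_i$ affect the gain but hardly affect the threshold, and they produce the rewards $f_X$. Heavily infected slabs $Y_k$ must be partly spared if later dates are to be used, and they produce the penalty.

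\begin{IEEEproof}
All implied constants below are bounded by polynomials in $n+\nu+\bar m$. They do not depend on $\varepsilon$, on $\lambda$ or on the strategy.

\emph{Step 1: rewriting $\Phi$.} Let $I(S)$ be the number of nonempty integer intervals in $[n]$ that meet $S$. Put $k_{h+1}=n+1$ and $\omega_k=n+1-k$. Counting intervals by their first element of $S$ gives $I(S)=\sum_{l=0}^h(k_{l+1}-k_l)\omega_{k_{l+1}}$. Hence
\begin{equation}\label{eq:I}
\sum_{l=0}^h(k_{l+1}-k_l)k_{l+1}=(n+1)^2-I(S).
\end{equation}

We make a list of \emph{items}. Each nonconstant piece of an $f_X$ gives an item $i$ with set $X_i=X$, domain $[\lambda_i^-,\lambda_i^+]$ and slope $m_i$. Each integer interval $X\subseteq[n]$ with $|X|\ge2$ gives a further item, with set $X$, domain $[0,1]$ and slope $1$. The \emph{profile} $\pi^i\in[0,1]^{\{0,\dots,n\}}$ equals $\lambda_i^+$ at $0$, equals $\lambda_i^-$ on $X_i$, and equals $1$ elsewhere. Put
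\[
V(S)=\sum_im_i\max_{k\in S\cup\{0\}}(\lambda-\pi^i_k)_+ .
\]
The maximum is $(\lambda-\lambda_i^-)_+$ if $S$ meets $X_i$, and $(\lambda-\lambda_i^+)_+$ otherwise. Exactly $I(S)-|S|$ intervals with at least two elements meet $S$. Therefore
\begin{equation}\label{eq:V}
V(S)=V(\emptyset)+\Phi(S,\lambda)+\lambda I(S).
\end{equation}

\emph{Step 2: the instance.} Take
\[
t_k=2k,\quad T=2n+2,\quad C_f=\varepsilon^{-3},\quad\delta=\varepsilon^{12}.
\]
For each item $i$, take a slab $W_i$ of volume $m_i\varepsilon$, with $\rho=\varepsilon$ and profile $\pi^i$. For $0\le k\le n$, take a slab $Y_k$ of volume $\omega_k^3\varepsilon^2$, with $\rho=1/\omega_k$. Its profile is $0$ at $k$ and $1$ elsewhere. Thus
\begin{align*}
\int_{W_i}\rho&=m_i\varepsilon^2,&\int_{W_i}\rho^2&=m_i\varepsilon^3,\\
\int_{Y_k}\rho&=\omega_k^2\varepsilon^2,&\int_{Y_k}\rho^2&=\omega_k\varepsilon^2.
\end{align*}
On a slab with profile $\pi$, put $\pi_{n+1}=0$ and
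\[
\alpha=\tfrac12(2+\pi_k-\pi_{k+1})\varepsilon^3\quad\text{for }t_k<t<t_{k+1}.
\]
The remaining slab $\Omega_0$ has volume $1-O(\varepsilon)$. On it, let $\alpha=\alpha_0=\varepsilon^2/(4s(1-s))$, and let $\rho=\rho_0$ be the least positive multiple of $\varepsilon^3$ for which $\int_\Omega\rho^2\ge s^2$. Then $\rho_0=s+O(\varepsilon)$ and $\int_\Omega\rho^2=s^2+O(\varepsilon^3)$.

\emph{Step 3: the effect of diffusion.} Consider reflected Brownian motion with generator $\delta\Delta$, started at a uniform point of $\Omega$. The probability that it reaches a given cutting plane before time $T$ is $O(\sqrt{\delta T})$. So it leaves its slab with probability $O(\varepsilon^6)$. This remains true if each $Y_k$ is cut in two.

By the Feynman--Kac formula, $\theta$ and $p$ are averages of the solutions of the corresponding scalar equations along Brownian paths. These solutions lie in $[0,1]$ and $[0,C_f+T]$ respectively. Consequently, setting $\delta=0$ changes $p(t)$ by $O(\varepsilon^3)$ in $L^1$. If the pulses are constant on slabs, it changes $\theta(t)$ by $O(\varepsilon^6)$ in $L^1$. We record three consequences.

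(a) Let $\delta=0$. On a slab with profile $\pi$ we have $p=C_f+O(1)$, and so
\[
p(t_k)-p(t_{k+1})=\int_{t_k}^{t_{k+1}}\!(1-\alpha p)=\pi_{k+1}-\pi_k+O(\varepsilon^3).
\]
On $\Omega_0$ we have $p(t_k)\le C_fe^{-2\alpha_0}+T\le C_f-1$ for $k\le n$, because $C_f\alpha_0\ge1/\varepsilon$. We return to $\delta=\varepsilon^{12}$. Up to an error $O(\varepsilon^3)$ in $L^1$, the function $p(t_k)-c$ equals $\lambda-\pi_k$ on a slab with profile $\pi$, and it is nonpositive on $\Omega_0$.

(b) For $\delta=0$ we have $\theta^\circ=\rho+O(\varepsilon^3)$ outside $\Omega_0$, and $\theta^\circ=\rho_0+(1-\rho_0)\alpha_0t+O(\varepsilon^4)$ on $\Omega_0$. For $\delta=\varepsilon^{12}$ these estimates hold in $L^1$. By the choice of $\alpha_0$,
\begin{equation}\label{eq:clock}
\int_\Omega\theta^\circ(t_j)^2=s^2+j\varepsilon^2+O(\varepsilon^3).
\end{equation}
The slabs $W_i$ contribute only $O(\varepsilon^3)$ to this integral.

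(c) Let $W\neq\Omega_0$ be a slab. The Neumann heat semigroup satisfies $\|e^{t\delta\Delta}1_W-1_W\|_{L^1}=O(\varepsilon^6)$ for $t\le T$, and $\alpha=O(\varepsilon^3)$ on $W$. Test Duhamel's formula against $1_W$ between consecutive dates, and use $0\le\theta\le1$. For \emph{every} strategy and $j\le n+1$ this gives
\begin{equation}\label{eq:mass}
\int_W\theta(t_j)+\sum_{k<j}\int_Wr_k=\int_W\rho+O(\varepsilon^3).
\end{equation}

\emph{Step 4: upper bound for the gain.} Take any admissible strategy, with calendar $S$. Define $b_k\ge0$ by $\int_{Y_k}r_k=\omega_kb_k\varepsilon^2$. Then $b_k=0$ outside $S\cup\{0\}$. Since $0\le r_k\le1$ and $\lambda\le1$, it follows from (\ref{eq:gain}), (a) and (\ref{eq:mass}) that
\begin{equation}\label{eq:up}
\Gamma\le\varepsilon^2\Big(V(S)+\lambda\sum_k\omega_kb_k\Big)+O(\varepsilon^3).
\end{equation}
Let $j\in S$ and $k<j$. Using $\theta^2\le\theta^\circ\theta$, then (b), then (\ref{eq:mass}), we get
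\begin{align*}
\int_{Y_k}\theta(t_j)^2&\le\frac1{\omega_k}\int_{Y_k}\theta(t_j)+O(\varepsilon^3)\\
&\le\int_{Y_k}\theta^\circ(t_j)^2-b_k\varepsilon^2+O(\varepsilon^3).
\end{align*}
On the other slabs we use $\theta\le\theta^\circ$. The threshold condition and (\ref{eq:clock}) now give
\begin{equation}\label{eq:budget}
\sum_{k<j}b_k\le j+O(\varepsilon)\qquad(j\in S).
\end{equation}
By (\ref{eq:mass}), $b_{k_h}\le\omega_{k_h}+O(\varepsilon)$. So (\ref{eq:budget}) also holds for $j=n+1$. Summation by parts and (\ref{eq:I}) yield
\begin{align}
\sum_k\omega_kb_k&=\sum_{l=0}^h(k_{l+1}-k_l)\sum_{k<k_{l+1}}b_k\nonumber\\
&\le(n+1)^2-I(S)+O(\varepsilon).\label{eq:abel}
\end{align}
Combining this with (\ref{eq:V}) and (\ref{eq:up}), we obtain
\begin{equation}\label{eq:final}
\Gamma\le\varepsilon^2\big(\Phi(S,\lambda)+V(\emptyset)+\lambda(n+1)^2\big)+O(\varepsilon^3).
\end{equation}

\emph{Step 5: attaining the bound.} Let $S\subseteq[n]$ be arbitrary, and let $0<K'<1/\varepsilon$. Clear each $W_i$ once, on a date of $S\cup\{0\}$ that maximizes $\lambda-\pi^i_k$, provided that this maximum is positive. On date $k_l$, for $0\le l\le h$, clear a subslab of $Y_{k_l}$ of relative volume
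\[
(1-K'\varepsilon)(k_{l+1}-k_l)/\omega_{k_l}\le1 .
\]
Remove nothing else. For $j\in S$, the subslabs cleared before $t_j$ carry the amount $(1-K'\varepsilon)j\varepsilon^2$ of $\int\rho^2$. By Step 3,
\[
\int_\Omega\theta(t_j)^2=s^2+K'j\varepsilon^3+O(\varepsilon^3),
\]
where the implied constant does not depend on $K'$. Take $K'$ equal to this constant. The strategy is then admissible.

It has $b_{k_l}=k_{l+1}-k_l+O(\varepsilon)$. So (\ref{eq:up}), (\ref{eq:abel}) and (\ref{eq:final}) are equalities for it, up to their error terms. The optimal gain is at least the gain of this strategy for every $S$, and it satisfies (\ref{eq:final}) for the calendar of any optimal strategy. The proposition follows.
\end{IEEEproof}

\begin{theorem}\label{thm:main}
Let $0<\sigma^*<1$.
\begin{enumerate}
\item For every $n$, every finite sequence of subsets of $[n]$, with repetitions allowed, occurs in some slab instance.
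\item A sequence containing all $2^n$ subsets of $[n]$ occurs in a slab instance with only $O(n^2)$ slabs.
\item If $\sigma^*$ is rational, it is NP-hard to find the calendar of an optimal strategy, given a slab instance with rational data and a rational price.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
In each part, the functions $f_X$ that are not mentioned are zero.

1) Given $S_1,\dots,S_N$, put $\lambda_j=3^{1-j}$ and
\[
f_{\{k\}}(\lambda_j)=\begin{cases}\frac32\lambda_j,&k\in S_j,\\[2pt]\frac12\lambda_j,&k\notin S_j.\end{cases}
\]
Interpolate linearly, with $f_{\{k\}}(0)=0$. These functions are nondecreasing because $\frac32\lambda_{j+1}=\frac12\lambda_j$. We have
\[
\Phi(S,\lambda_j)=\tfrac12\lambda_j\big(|S\cap S_j|-|S\setminus S_j|\big),
\]
and the only maximizer is $S_j$. Apply Proposition~\ref{prop:slabs} with $K\varepsilon<\lambda_N/2$. The prices $C_f-\lambda_j$ increase with $j$.

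2) On $[\frac12,1]$, put $f_{\{j,k\}}=2^{-j-k}$ for $j\ne k$, and
\[
f_{\{k\}}(\lambda)=\lambda+(2\lambda-1)2^{-k}-\tfrac12\,4^{-k}-\sum_{j\ne k}2^{-j-k}.
\]
These functions are positive at $\frac12$. Extend them linearly to the value $0$ at $0$. With $y(S)=\sum_{k\in S}2^{-k}$ we have
\[
\Phi(S,\lambda)=(2\lambda-1)y(S)-\tfrac12y(S)^2\qquad(\tfrac12\le\lambda\le1).
\]
At $\lambda=(1+y(S))/2$, the set $S$ beats every other set by at least $4^{-n}/2$. Take $K\varepsilon$ smaller than this. Here $\nu=O(n^2)$.

3) Let a graph on $[n]$ be given. Put $f_{\{j,k\}}(\lambda)=\lambda/n$ for each edge $\{j,k\}$, and
\[
f_{\{k\}}(\lambda)=\lambda\big(1+(1-\deg k)/n\big).
\]
Then $n\Phi(S,1)=|S|-e(S)$, where $e(S)$ counts the edges inside $S$. Deleting one endpoint of each such edge leaves an independent set. So the maximum of $|S|-e(S)$ is the independence number of the graph, which is NP-hard to compute \cite{Karp}.

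Take for $1/\varepsilon$ an integer greater than $nK$ and polynomial in $n$. The data in Step 2 are then rational and computable in polynomial time. The calendar of any optimal strategy at price $C_f-1$ maximizes $|S|-e(S)$, and so reveals the independence number.
\end{IEEEproof}

\section{Discussion}\label{sec:disc}

The results settle the nesting question of \cite{FT} and mark the limits of its algorithm. First, nesting holds at threshold zero in both models, for all data satisfying (H1)--(H3). Second, no threshold in $(0,1)$ is small enough to preserve it. In the space-dependent model no weaker rule about the order of calendars can hold for all data either, since every sequence occurs. For example, as the price rises the optimum can pass between using all $n$ dates and using none of them, as many times as one wishes. Third, with a positive threshold the backward algorithm can be replaced by a shortest path computation in the averaged model, but it has no exact polynomial-time replacement in the space-dependent model unless $\mathrm P=\mathrm{NP}$.

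These are worst-case statements about exact optima. The slab instances use weak diffusion and a large harvest cost close to the price of pruning. In both constructions the cost differences between competing calendars are small, and we do not claim that a nearly optimal strategy is hard to find. We have not treated strong diffusion, nor the joint optimization of pruning and chemical control.

\end{document}
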